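# How many periods does a latent network cost? Efficient inference on private effects in panel data models with structural breaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a panel in which each of $N$ units receives spillovers through a sparse latent network that shifts at a breakpoint. We ask how precisely the common private effect can be estimated when links may be too weak to detect. For Gaussian covariates, a regime of $T_r$ periods is worth exactly $T_r^2/(T_r+N)$ periods with a known network. A single unknown link per unit already causes the whole loss. We attain this bound uniformly, without selecting the links or knowing the covariance of the covariates, provided that the number of links per unit satisfies $N(s\log N)^3=o(T^2)$. When links may depend on the covariates, we also find the minimax rate for denser networks up to logarithms. It shows that the cubic condition is sharp, and that a larger cross-section can make the private effect harder to estimate.

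## 1 Introduction

Growth regressions often ask how much a country gains from its own human capital once R&D spillovers from abroad are accounted for. The spillover channels are unobserved and may shift after a crisis. Okui, Sun and Wang (2025; OSW hereafter) model them as a sparse latent network with a structural break. They show that a double machine learning (DML) estimator of the private effect is $\sqrt{NT}$-consistent, with the variance it would have if the network were known. Their result requires $N$ to be small relative to $T$ and the Lasso to find every link. Their Remark 3 notes that it is not uniform over links close to zero. What, then, does the latent network cost when its links need not be detectable?

This question raises three difficulties. First, estimating $s$ links leaves a bias of order $s\log N/T$, which does not average out across units. The usual DML argument (Chernozhukov et al., 2018) therefore needs $N(s\log N)^2=o(T)$, a range in which least squares without any selection is already efficient. Second, corrections of this bias involve the inverse of the $N\times N$ covariance matrix of the covariates, which cannot be estimated without further structure when $N>T$. Lastly, a lower bound must remain undetectable across $N$ regressions that share the same regressors.

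We show that the cost is summarized by the *effective number of periods*
$$T^*=\frac{T_B^2}{T_B+N}+\frac{T_A^2}{T_A+N},\tag{1.1}$$
where $T_B$ and $T_A$ are the lengths of the regimes before and after the break. The best variance attainable uniformly is the known-network variance with $T$ replaced by $T^*$. Uniform $\sqrt{NT}$-consistency thus requires $N=O(T)$. The break is costly even though the private effect does not change and the date is known. For example, with $N=T$ and a mid-sample break, $T^*=T/3$, whereas a single regime would be worth $T/2$ periods.

Our estimator weights products of residuals across pairs of periods, with weights chosen by a convex program. It attains the bound with nearly $T^{1/3}$ links per unit when $N\asymp T$, and with nearly $T^2$ units when $s$ is bounded.

We then determine what happens beyond this range, treating the links as fixed effects that may depend on the covariates. If $N$ exceeds both regime lengths by a constant factor, the minimax rate is, up to logarithms,
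$$\frac1T+\frac sT\min\Big\{1,\frac{\sqrt{Ns}}{T}\Big\}.\tag{1.2}$$
The proof shows that a sparse network can imitate idiosyncratic noise almost exactly. The network is generated from a "covariance" matrix that need only be positive definite on the small sets of links a unit can have.

Our work relates to three strands of literature. The first concerns unobserved networks in panels. Manresa (2016), de Paula, Rasul and Souza (2025) and OSW estimate the links, while Boot and Juodis (2026) test for peer effects without estimating them. We are not aware of an efficiency bound or a minimax rate for the private effect in these models.

The second concerns the limits of inference after selection (Leeb and Pötscher, 2005). For one regression with $n$ observations and $p$ controls, Cai and Guo (2017) and Javanmard and Montanari (2018) obtain lower bounds when the sparsity is below $\sqrt p$. Celentano and Montanari (2021) point out that these bounds do not extend above $\sqrt p$. A network lies in the uncovered range, because the stacked panel has of order $N^2$ coefficients, $Ns$ of them nonzero. The term $1/T$ in (1.2) is the counterpart of the term $\sqrt p/n$ for quadratic functionals (Collier, Comminges and Tsybakov, 2017). That analogy gives neither the constant in (1.1) nor the second term of (1.2).

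The third concerns second-order bias corrections (Robins et al., 2008; Dicker, 2014; Celentano and Montanari, 2021; Chen, Liu and Mukherjee, 2024; Chetverikov, Sørensen and Tsyvinski, 2026). These use a known or estimated covariance matrix of the controls. Our infeasible weighting matrix is essentially that of Dicker's variance estimator. We avoid estimating it by borrowing the feasibility argument of Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018), and applying it to quadratic rather than linear weights. The resulting program relaxes the minimum-norm quadratic estimation of Rao (1970).

Section 2 gives the model and Section 3 the estimator. Section 4 states the main results. Section 5 treats an unknown breakpoint, and Section 6 concludes. All proofs are in the appendix.

## 2 Econometric model

Let $x_t=(x_{1t},\dots,x_{Nt})'$ collect the spillover covariates. We use the outcome and auxiliary equations of OSW,
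$$y_{it}=\alpha_i+x_t'\gamma_{i,r(t)}+z_{it}\delta+u_{it},\qquad z_{it}=\eta_i+x_t'\nu_{i,r(t)}+e_{it},\tag{2.1}$$
where $r(t)=B$ for $t\le b$ and $r(t)=A$ for $t>b$. The parameter of interest is the private effect $\delta$. The reduced-form coefficient of $y_{it}$ on $x_t$ is $\gamma^*_{i,r}=\gamma_{i,r}+\delta\nu_{i,r}$.

Throughout, $K\ge2$ is a fixed constant, and $T_B=b$ and $T_A=T-b$ are at least $T/K$. Hence $T^*\asymp T^2/(T+N)$. We take $b$ as known until Section 5, which only strengthens the lower bounds.

Write $L=\log N$. A vector is $k$-sparse if it has at most $k$ nonzero entries. For a matrix $D$, $\|D\|$ and $\|D\|_F$ are the spectral and Frobenius norms, and
$$\|D\|_{[k]}=\max_{|S|\le k}\|D_{SS}\|$$
is the largest norm of a principal submatrix of size at most $k$.

## 3 Estimation method

Consider one regime, with $n\times N$ covariate matrix $X$. Residuals from preliminary fits have the form $e_i+Xf_i$ and $u_i+Xg_i$, where $f_i$ and $g_i$ are sparse estimation errors. If their product is weighted by a matrix $M$, its bias is $f_i'X'MXg_i$. DML takes $M=I$ and leaves this bias in place. Least squares imposes $MX=0$, which leaves no data once $N\ge n$. We require only that the small principal submatrices of $X'MX$ be small.

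The procedure uses an upper bound $s$ on the number of links per unit, a fraction $\kappa\in(0,1/2]$, and a sufficiently large constant $C_0$ depending only on $K$.

**Algorithm 3.1.**

**Step 1.** Split regime $r$ into an auxiliary sample of $\lfloor\kappa T_r\rfloor+1$ periods and a main sample of the remaining $n_r+1$ periods. Remove the fixed effects by premultiplying each sample by a matrix whose rows form an orthonormal basis of the vectors orthogonal to $(1,\dots,1)'$. Denote the transformed main sample by $X_r$, $y_{ir}$, $z_{ir}$. Let $h_r=n_r^2/(n_r+N)$ and $H=h_B+h_A$.

**Step 2.** In the auxiliary sample, compute least squares estimates $\hat\gamma^*_{i,r}$ over $2s$-sparse vectors and $\hat\nu_{i,r}$ over $s$-sparse vectors. In the main sample, form $\hat w_{ir}=y_{ir}-X_r\hat\gamma^*_{i,r}$ and $\hat e_{ir}=z_{ir}-X_r\hat\nu_{i,r}$.

**Step 3.** Let $M_r$ minimize $\|M\|_F$ over symmetric matrices subject to
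$$\operatorname{tr}M=h_r,\qquad\|M\|\le C_0\sqrt{h_r/n_r},\qquad\|X_r'MX_r\|_{[5s]}\le C_0\min\{h_r,\sqrt{h_rsL}\}.\tag{3.1}$$
If (3.1) is infeasible, set $M_r=(h_r/n_r)I$.

**Step 4.** With $\Omega=\|M_B\|_F^2+\|M_A\|_F^2$, compute
$$\hat\delta=\frac{\sum_{i,r}\hat e_{ir}'M_r\hat w_{ir}}{\sum_{i,r}\hat e_{ir}'M_r\hat e_{ir}},\qquad\widehat{se}^{\,2}=\frac{\hat\sigma_u^2}{\hat\sigma_e^2}\,\frac{\Omega}{NH^2},$$
where $\hat\sigma_e^2$ and $\hat\sigma_u^2$ are the mean squared entries of the vectors $\hat e_{ir}$ and $\hat w_{ir}-\hat\delta\hat e_{ir}$, respectively.

**Remark 1.** All units share the same covariates, so Step 3 is solved once per regime. For bounded $s$, as assumed by OSW, the algorithm runs in polynomial time. For growing $s$, Steps 2 and 3 involve searches over subsets, and we make no claim of computational efficiency.

## 4 Asymptotic properties

**Assumption 1.**

(i) The $x_t$ are i.i.d. $N(\mu,\Sigma)$, where $\mu$ and $\Sigma$ are unknown and the eigenvalues of $\Sigma$ lie in $[1/K,K]$.

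(ii) $\{u_{it}\}$ and $\{e_{it}\}$ are two independent arrays of i.i.d. mean-zero variables, independent of the covariates, fixed effects and coefficients. Their variances $\sigma_u^2$ and $\sigma_e^2$ are at least $1/K$, and their moment generating functions are at most $\exp(K\lambda^2/2)$.

(iii) Each $\gamma_{i,r}$ and $\nu_{i,r}$ is $s$-sparse, where $1\le s\le N$. The private effect is nonrandom and $|\delta|\le K$.

Part (i) is stronger than the mixing conditions of OSW, but places no sparsity restriction on $\Sigma$ or its inverse. Part (ii) is close to their condition for DML inference. Part (iii) bounds the strength of a link neither from below nor from above.

Let $\mathcal P(s)$ be the set of all distributions satisfying Assumption 1. In this class the links, like the fixed effects, may depend on the covariates in any way. Let $\mathcal P_0(s)$ be the subclass with $x_t\sim N(0,I)$, normal errors, and coefficients independent of the covariates.

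Limits are taken as $N,T\to\infty$, with $s$ and $b$ allowed to vary. A statement holds *uniformly* over a class if it holds along every sequence of distributions in that class.

### 4.1 Uniform inference on the private effect

**Theorem 4.1.** *Suppose that $\rho:=sL/(\kappa T)\to0$. The following hold uniformly over $\mathcal P(s)$.*

*(i)* $\displaystyle\ \hat\delta-\delta=O_p\Big(\frac1{\sqrt{NT^*}}+\rho\min\Big\{1,\sqrt{\frac{sL}{T^*}}\Big\}\Big).$

*(ii) If $\kappa\to0$ and $N(sL)^3=o(\kappa^2T^2)$, then*
$$\frac{\hat\delta-\delta}{\widehat{se}}\to_dN(0,1),\qquad\widehat{se}^{\,2}\le(1+o_p(1))\,\frac{\sigma_u^2}{\sigma_e^2\,NT^*}.$$
*The last relation is an equality when $\Sigma=I$.*

A suitable $\kappa$ exists whenever $N(sL)^3=o(T^2)$. If $N=o(T)$, then $T^*/T\to1$ and we recover the limit distribution of OSW, now uniformly and without their selection assumption. The theorem also covers $N\gg T$.

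### 4.2 Efficiency bound

We next show that the loss from $T$ to $T^*$ cannot be avoided, even in the smaller class. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.2.** *Suppose that $N\le T^2$. Let $\check\delta$ be any estimator, and put $\check Z=\sqrt{NT^*}\,(\sigma_e/\sigma_u)(\check\delta-\delta)$.*

*(i) If $\check Z\to_dN(0,V)$ uniformly over $\mathcal P_0(1)$, then $V\ge1$.*

*(ii) If $s\to\infty$, however slowly, then for every $c>0$,*
$$\limsup\ \inf_{P\in\mathcal P_0(s)}P(|\check Z|\le c)\le2\Phi(c)-1 .$$

Under the conditions of Theorem 4.1(ii), $\hat\delta$ attains both bounds. Thus, among uniformly asymptotically normal estimators, the efficient variance is the same for one link per unit as for nearly $(T^2/N)^{1/3}$ links. Part (ii) places no restriction on the estimator, so it also covers thresholding and post-selection methods.

To illustrate, the application in OSW has $N=24$, $T_B=28$ and $T_A=10$. Then $T^*\approx18$ out of $38$ periods, and the efficient standard error is $1.45$ times the known-network one. At these proportions, part (ii) implies that a nominal 95% interval of known-network length has worst-case coverage of at most about 82%, however it is centered. These figures evaluate the asymptotic formulas and are not finite-sample results.

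### 4.3 Minimax rate

Let $\bar T=\max(T_B,T_A)$ and fix $\zeta\in(0,1)$. We call $d_{NT}$ a *lower rate* for a class $\mathcal Q$ if there is a $c>0$ such that every estimator satisfies
$$\liminf\ \sup_{P\in\mathcal Q}P(|\check\delta-\delta|\ge c\,d_{NT})\ge1/4 .$$

**Theorem 4.3.**

*(i) $(NT^*)^{-1/2}\asymp(NT)^{-1/2}+T^{-1}$ is a lower rate for $\mathcal P_0(1)$.*

*(ii) If $N\ge(1+\zeta)\bar T$ and $sL=o(T)$, then $L^{-5/2}\,(s/T)\min\{1,\sqrt{Ns}/T\}$ is a lower rate for $\mathcal P(s)$.*

*(iii) If $N\le(1-\zeta)\bar T$, least squares in the longer regime is $\sqrt{NT}$-consistent uniformly over $\mathcal P(N)$.*

Together with Theorem 4.1(i) for $\kappa=1/2$, this determines the minimax rate over $\mathcal P(s)$ up to a factor of at most $L^4$. In the table below, logarithms are omitted and the last three rows assume $N\ge(1+\zeta)\bar T$.

| Cross-sectional dimension | Minimax rate |
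|---|---|
| $N\le(1-\zeta)\bar T$ | $1/\sqrt{NT}$ |
| $N\le T^2/s^3$ | $1/T$ |
| $T^2/s^3\le N\le T^2/s$ | $s^{3/2}\sqrt N/T^2$ |
| $N\ge T^2/s$ | $s/T$ |

The rate is not monotone in $N$. Each new unit supplies data, but it is also a possible source of spillovers for every other unit. In the third row the second effect dominates. When $N\asymp T$ and $N\ge(1+\zeta)\bar T$, uniform $\sqrt{NT}$-consistency is possible for $s=O(T^{1/3}/L)$ and impossible for $s\gg T^{1/3}L^{5/3}$.

**Remark 2.** The networks constructed for Theorem 4.3(ii) depend on the covariates and have unbounded coefficients. That result is therefore a statement about the fixed-effects, or fixed-design, model. Theorems 4.2 and 4.3(i) use only small coefficients that are independent of the covariates.

## 5 Unknown breakpoint

The super-consistency theorem of OSW requires $N$ to be small relative to $T$. A simple dating rule suffices for our purposes when $N$ is large.

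Let $m=\lfloor T/K\rfloor$ and let $Y_t\in\mathbb R^{2N}$ stack $(y_{it},z_{it})_{i\le N}$. Run the sparse regressions of Step 2, with intercepts, on the first $m$ periods and separately on the last $m$ periods. Let $\hat Y_t^B$ and $\hat Y_t^A$ be the resulting predictions of $Y_t$, and set
$$\hat b=m+\#\{t:\ m<t\le T-m,\ \|Y_t-\hat Y_t^B\|<\|Y_t-\hat Y_t^A\|\}.$$

**Proposition 5.1.** *Suppose that Assumption 1 holds, $s\log(NT)=o(\sqrt T)$, $\log T=o(N)$, and*
$$\min_t\frac1N\sum_{i=1}^N[x_t'(\gamma_{i,A}-\gamma_{i,B})]^2\ge1/K$$
*with probability approaching one. Then $P(\hat b=b)\to1$. Along such sequences, Theorem 4.1 therefore holds with $\hat b$ in place of $b$.*

The displayed condition is the sample version of the break-size condition in OSW. For $T\le N\le T^2$, the two growth conditions follow from those of Theorem 4.1(ii).

## 6 Conclusion

When its links cannot be assumed detectable, a latent network reduces the effective length of each regime from $T_r$ to $T_r^2/(T_r+N)$. Over a wide range, this loss does not depend on the number of links, and it can be attained without estimating the covariance of the covariates.

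Several questions remain. We have not determined the exact logarithmic factors in (1.2), the transition at $N/\bar T\to1$, or the rate for denser networks that are independent of the covariates. Heteroskedastic or serially correlated errors would require further constraints in (3.1) and may change the bound.

---

# Appendix

Below, $c$ and $C$ are positive constants that depend at most on $K$, $C_0$ and $\zeta$ and may change between lines. We write "w.p.a.1" for probability tending to one. The symbol $\epsilon$ denotes a standard normal vector independent of everything else, and $\phi$ its density. The $j$th column of $X$ is $X_j$, and the $j$th unit vector is $\iota_j$. Standard inequalities are collected in Section E.

## A Proof of Theorem 4.1

We first study an infeasible weighting matrix.

**Lemma A.1.** *Let $X=\Xi\Sigma^{1/2}$, where $\Xi$ is $n\times N$ with i.i.d. standard normal entries. Put $h=n^2/(n+N)$ and*
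$$M^o=I-\Xi\Xi'/(n+N).$$
*If $n,N\to\infty$ and $N=O(n^2)$, then $\operatorname{tr}M^o/h\to_p1$, $\|M^o\|_F^2/h\to_p1$, and $\|M^o\|\le C\sqrt{h/n}$ w.p.a.1. If also $kL=o(n)$, then $\|X'M^oX\|_{[k]}\le C\sqrt{hkL}$ w.p.a.1.*

*Proof.* The trace has mean $h$ and variance $2nN/(n+N)^2=2h^2N/n^3=o(h^2)$.

Next, write $(n+N)M^o=nI-(\Xi\Xi'-NI)$. Then
$$E\|M^o\|_F^2=\frac{n^3+n(n+1)N}{(n+N)^2}=h\,(1+O(1/n)).$$
The gradient of $\|M^o\|_F$ with respect to $\Xi$ has norm at most $2\|\Xi\|/(n+N)$. The Gaussian Poincaré inequality thus gives $\operatorname{Var}\|M^o\|_F\le C/(n+N)=o(h)$, which proves the second claim. By Lemma E.1(b), $\|\Xi\Xi'-NI\|\le C(\sqrt{nN}+n)$ w.p.a.1, which proves the third.

For a unit vector $w$, let $\xi=\Xi w$. The restriction of $\Xi$ to $w^\perp$ is independent of $\xi$. Hence $\|\Xi'\xi\|^2=\|\xi\|^2Q$, where $Q$ is $\|\xi\|^2$ plus an independent $\chi^2_{N-1}$ variable. Therefore
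$$w'\Xi'M^o\Xi w=\|\xi\|^2\Big(1-\frac Q{n+N}\Big),\qquad Q\sim\chi^2_{n+N-1}.$$
By Lemma E.1(a), for $1\le t\le n$ its absolute value is at most $Cn\sqrt{t/(n+N)}=C\sqrt{ht}$ with probability at least $1-4e^{-t}$. Take $t=2k\log(9N)$ and $w\propto\Sigma^{1/2}v$, and apply a union bound over the vectors $v$ of Lemma E.1(c). ∎

*Feasibility.* Since $\rho\to0$, (E.1) holds w.p.a.1 with $k=5s$ in each of the four subsamples. If $h_r\le sL$, then $(h_r/n_r)I$ satisfies (3.1) and has squared Frobenius norm at most $h_r$. If $h_r>sL$, then $N\le n_r^2$, and $h_rM^o/\operatorname{tr}M^o$ satisfies (3.1) w.p.a.1 by Lemma A.1. In either case,
$$\Omega\le H(1+o_p(1)).\tag{A.1}$$
We work on these events. Let $\mathcal F$ be generated by the covariates, fixed effects and coefficients. We omit the index $r$, and sums run over $i$ and $r$. The transformed errors $u_i$ and $e_i$ have covariances $\sigma_u^2I$ and $\sigma_e^2I$ and satisfy the condition of Lemma E.1(d).

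*Preliminary estimators.* Put $f_i=\nu_i-\hat\nu_i$ and $g_i=\gamma_i^*-\hat\gamma_i^*-\delta f_i$. The union of their supports has at most $5s$ elements. Let the superscript $a$ refer to the auxiliary sample. The definition of $\hat\nu_i$ gives $\|X^af_i\|^2\le2|e_i^{a\prime}X^af_i|$, and so
$$\|X^af_i\|\le2\max_{|S|\le2s}\|P_Se_i^a\|,$$
where $P_S$ projects on the columns of $X^a$ in $S$. The same argument applies to $\hat\gamma_i^*$ with $|S|\le4s$. By (E.1) and Lemma E.1(d),
$$E(\|f_i\|^2+\|g_i\|^2\mid\mathcal F)\le C\rho.\tag{A.2}$$

*Part (i).* Since $\hat e_i=e_i+Xf_i$ and $\hat w_i-\delta\hat e_i=u_i+Xg_i$,
$$\hat\delta-\delta=\frac{\sum(e_i+Xf_i)'M(u_i+Xg_i)}{\sum(e_i+Xf_i)'M(e_i+Xf_i)}.$$
The numerator consists of three kinds of terms.

First, $U=\sum e_i'Mu_i$ has conditional mean zero and conditional variance $N\sigma_e^2\sigma_u^2\Omega$.

Second, given $\mathcal F$ and the auxiliary samples, $\sum f_i'X'Mu_i$ and $\sum e_i'MXg_i$ are sums of independent mean-zero terms. By (3.1) and (E.1), $\|MXf_i\|^2\le CH\|f_i\|^2$, and likewise for $g_i$. By (A.2), both sums are $O_p(\sqrt{NH\rho})$.

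Third, $|\sum f_i'X'MXg_i|\le\sum\|X'MX\|_{[5s]}\|f_i\|\|g_i\|$, which is bounded using (3.1) and (A.2).

The numerator therefore equals
$$U+O_p\big(\sqrt{NH\rho}\big)+O_p\big(N\rho\min\{H,\sqrt{HsL}\}\big).\tag{A.3}$$
The denominator has remainders of the same orders. Its leading term $\sum e_i'Me_i$ has conditional mean $N\sigma_e^2H$. Its conditional variance is at most $CN\Omega$, because it is a quadratic form in the original i.i.d. errors. The denominator is thus $N\sigma_e^2H(1+o_p(1))$. Since $H\asymp T^*$, part (i) follows.

*Part (ii).* The conditions imply $N\rho^2sL\to0$, $sL=o(H)$ and $H/T^*\to1$. Both remainders in (A.3) are therefore $o_p(\sqrt{NH})$.

We next bound $\Omega$ from below. By (3.1), $|\operatorname{tr}(X'MX)|\le NC_0\sqrt{hsL}=o(Nh)$. So for any scalar $q=O(1/N)$,
$$h=\operatorname{tr}\{M(I-qXX')\}+q\operatorname{tr}(X'MX)\le\|M\|_F\,\|I-qXX'\|_F+o(h).\tag{A.4}$$
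For $q=0$ we have $\|I-qXX'\|_F^2=n$. For $q=1/\operatorname{tr}\Sigma$, this squared norm has mean $n(n+1)\operatorname{tr}(\Sigma^2)/(\operatorname{tr}\Sigma)^2\le Cn^2/N$. Since $\min(n,n^2/N)\le2h$, we obtain $H/\Omega=O_p(1)$. When $\Sigma=I$, taking $q=1/(n+N)$ in (A.4) and using Lemma A.1 and (A.1) gives $\Omega/H\to_p1$.

Given $\mathcal F$, $U$ is a sum of $N$ i.i.d. terms. Their standardized fourth moments are bounded, because Lemma E.1(d) gives $E[(e_i'Mu_i)^4\mid\mathcal F]\le C\|M\|_F^4$. Lyapunov's theorem yields $U/(N\sigma_e^2\sigma_u^2\Omega)^{1/2}\to_dN(0,1)$.

Finally, $\hat\sigma_e^2$ and $\hat\sigma_u^2$ are consistent, because $\hat\delta$ is consistent and $\sum(\|Xf_i\|^2+\|Xg_i\|^2)=O_p(NT\rho)$. Together with (A.1), this proves part (ii). ∎

## B Proof of Theorem 4.2

All our lower bounds use the following submodel. Set $\mu=0$, $\Sigma=I$ and $\alpha_i=\eta_i=0$. From now on, $X_r$ is the untransformed $T_r\times N$ covariate matrix. Given the covariates, draw
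$$W^\pm_{ir}=X_r\theta^\pm_{ir}+\sigma_\pm\epsilon^\pm_{ir}$$
independently over $i$, $r$ and $\pm$. Put $y=(W^++W^-)/\sqrt2$ and $z=(W^+-W^-)/\sqrt2$. Regressing the error of $y$ on that of $z$ shows that this is model (2.1), with independent normal errors and
$$\delta=\frac{\sigma_+^2-\sigma_-^2}{\sigma_+^2+\sigma_-^2},\qquad\sigma_e^2=\frac{\sigma_+^2+\sigma_-^2}2,\qquad\sigma_u^2=(1-\delta^2)\sigma_e^2.\tag{B.1}$$
The vectors $\gamma_{i,r}$ and $\nu_{i,r}$ are linear combinations of $\theta^+_{ir}$ and $\theta^-_{ir}$. We always have $\sigma_\pm\to1$, so Assumption 1(ii) holds eventually.

Let TV denote total variation distance and $d_H$ the $L_2$ distance between square roots of densities. Recall that $\mathrm{TV}\le d_H$, that $d_H^2$ is subadditive over products, and that convolution increases neither distance.

**Lemma B.1.** *Let $X$ be a fixed $n\times N$ matrix with $\max_j\|X_j\|^2\le2n$. Suppose $\sigma^2\ge1/2$ and $na^2\le1/8$. Let $\theta$ be the sum of $k$ independent vectors, each uniform on $\{\pm a\iota_j:j\le N\}$. Then*
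$$d_H^2\Big(X\theta+\sigma\epsilon,\ N\big(0,\sigma^2I+ka^2XX'/N\big)\Big)\le\frac{Ck^2a^8}{N^2}\sum_{j,l}(X_j'X_l)^4 .$$

*Proof.* We can replace the $k$ summands by normal vectors one at a time and use the triangle inequality, so it suffices to take $k=1$.

Let $D=X\theta/\sigma$, $\Lambda=E(DD')$ and $Z\sim N(0,\Lambda)$. Then $\|D\|^2\le1/2$ and $\operatorname{tr}\Lambda\le1/2$. Let $p_D$ and $p_Z$ be the densities of $D+\epsilon$ and $Z+\epsilon$. Since $p_Z\ge\det(I+\Lambda)^{-1/2}\phi\ge e^{-1/4}\phi$,
$$d_H^2\le e^{1/4}\int\frac{(p_D-p_Z)^2}{\phi}=e^{1/4}\sum_{d\ge0}\frac{\|ED^{\otimes d}-EZ^{\otimes d}\|^2}{d!}.$$
The equality follows by expanding $\int\phi(w-v)\phi(w-\tilde v)/\phi(w)\,dw=e^{v'\tilde v}$.

The terms with $d\le3$ vanish. Let tildes denote independent copies. Since $\|ED^{\otimes d}\|^2=E(D'\tilde D)^d$ and $|D'\tilde D|\le1/2$, we have $\sum_{d\ge4}\|ED^{\otimes d}\|^2/d!\le E(D'\tilde D)^4$. Moreover,
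$$\sum_{d\ge4}\frac{E(Z'\tilde Z)^d}{d!}=\det(I-\Lambda^2)^{-1/2}-1-\frac{\operatorname{tr}\Lambda^2}2\le C(\operatorname{tr}\Lambda^2)^2\le C\,E(D'\tilde D)^4,$$
where we used $\det(I-\Lambda^2)\ge1-\operatorname{tr}\Lambda^2$ and $\operatorname{tr}\Lambda^2=E(D'\tilde D)^2$. Finally, $E(D'\tilde D)^4=(a/\sigma)^8N^{-2}\sum_{j,l}(X_j'X_l)^4$. ∎

**Lemma B.2.** *Let $N\le T^2$ and $\Delta=(NT^*)^{-1/2}$. Fix an integer $k\ge1$ and $0<R\le k/16$. There are distributions $P_t\in\mathcal P_0(2k)$, $|t|\le R$, with $\delta=t\Delta$ and $\sigma_u/\sigma_e\to1$, such that $P_{\pm R}\in\mathcal P_0(k)$ and*
$$\limsup\mathrm{TV}(P_t,P_{t'})\le2\Phi(|t-t'|/2)-1+CR^2/k.$$

*Proof.* Take $\sigma_\pm^2=1\pm t\Delta$, so that $\delta=t\Delta$ by (B.1). Draw $\theta^\pm_{ir}$ as in Lemma B.1, with
$$a^2=\frac{N(R\mp t)\Delta}{k(T_r+N)} .$$
At $t=\pm R$ one of the two vectors is zero, which gives the stated sparsity. Since $T^*\ge T_r^2/(T_r+N)$, we have $T_ra^2\le2R/k\le1/8$. The column bound in Lemma B.1 holds w.p.a.1, because $L=o(T)$.

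Let $Q_t$ be obtained from $P_t$ by replacing the conditional law of each $W^\pm_{ir}$ with the normal law in Lemma B.1. In each regime, $E\,N^{-2}\sum_{j,l}(X_j'X_l)^4\le C(T^4/N+T^2)$. Summing over the $4N$ vectors and averaging over the covariates gives
$$\mathrm{TV}(P_t,Q_t)\le C\{R^4k^{-2}(1+N/T^2)\}^{1/2}+o(1)\le CR^2/k+o(1).$$

Under $Q_t$, the conditional covariance of $W^\pm_{ir}$ is
$$I\pm t\Delta M_r^o+R\Delta\,\frac{X_rX_r'}{T_r+N},\qquad M_r^o=I-\frac{X_rX_r'}{T_r+N}.$$
By Lemma A.1 with $n=T_r$, we have $\Delta\|M_r^o\|\to_p0$ and $N\Delta^2\sum_r\|M_r^o\|_F^2\to_p1$. The last term of the covariance corresponds to convolution with a law that does not depend on $t$. Deleting it therefore gives an upper bound on $\mathrm{TV}(Q_t,Q_{t'})$.

After deleting it and diagonalizing, we compare independent normal variables with variance ratios $1+\lambda_l$, where $\max_l|\lambda_l|\to_p0$ and $\frac12\sum_l\lambda_l^2\to_pd^2:=(t-t')^2$. Under the first law, the log likelihood ratio is
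$$\ell=\frac12\sum_l\Big\{\frac{\lambda_l\epsilon_l^2}{1+\lambda_l}-\log(1+\lambda_l)\Big\}\to_dN(-d^2/2,d^2).$$
The total variation distance $E(1-e^\ell)_+$ thus converges to $2\Phi(d/2)-1$. ∎

*Part (i).* Take $k=1$. If $\check Z\to_dN(0,V)$ under both $P_R$ and $P_{-R}$, then
$$P_R(\check\delta>0)-P_{-R}(\check\delta>0)\to2\Phi(R/\sqrt V)-1,$$
where the limit is one if $V=0$. Lemma B.2 gives $\Phi(R/\sqrt V)\le\Phi(R)+CR^2$ for all $R\le1/16$. Letting $R\downarrow0$ yields $V\ge1$.

*Part (ii).* Fix $c'>c$ and an integer $J\ge1$. Let $t_j=2c'j$ for $|j|\le J$, $R=2c'J$ and $k\ge16R$. Eventually $2k\le s$. Let $F_j$ be the distribution function of $\check\delta/\Delta$ under $P_{t_j}$. For large samples,
$$P_{t_j}(|\check Z|\le c)\le F_j(t_j+c')-F_j(t_j-c').$$
Because $t_j+c'=t_{j+1}-c'$, the right-hand sides sum to at most $1+\sum_{j=-J}^{J-1}\mathrm{TV}(P_{t_j},P_{t_{j+1}})$. The smallest of the $2J+1$ probabilities is therefore at most
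$$\frac1{2J+1}+2\Phi(c')-1+\frac{CR^2}k+o(1).$$
Let $k\to\infty$, then $J\to\infty$, and then $c'\downarrow c$. ∎

## C Proof of Theorem 4.3

The main step is to show that sparse coefficients can replace part of the noise. The proof uses Slepian-type Gaussian interpolation and a Fourier version of moment matching (cf. Lepski, Nemirovski and Spokoiny, 1999). We apply them to a matrix of which only the small principal submatrices need be positive definite. Such matrices are studied in optimization by Blekherman et al. (2022).

**Lemma C.1.** *Let $X$ be a fixed $n\times N$ matrix with $n\le N$ and $\max_j\|X_j\|^2\le2n$. Let $N\ge3$ and $240L\le s\le N$. Suppose that $G$ is symmetric, has nonnegative diagonal, and satisfies $XGX'=I$. Write $G^\circ$ for its off-diagonal part. There is an absolute constant $c>0$ with the following property. If $\tau\ge0$ satisfies*
$$\tau\max_jG_{jj}\le\frac{cs}{NnL},\qquad\tau\|G^\circ\|_{[s]}\le\frac{cs^2}{N^2nL^2},\tag{C.1}$$
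*then there are random $s$-sparse vectors $\theta_0$ and $\theta_1$ such that*
$$\mathrm{TV}\big(X\theta_0+\sqrt{1+\tau}\,\epsilon,\ X\theta_1+\epsilon\big)\le CN^{-7}.$$

*Proof.* Set $p=s/(2N)$, $\omega^2=1/(4n)$ and $a^2=\omega^2/(40L)$.

*Step 1: the law of one coefficient.* Let $q$ be the Cauchy density. Let $\psi$ be a real, even Schwartz function whose Fourier transform equals one on $[-1,1]$, so that $\int\psi=1$. A subscript $a$ denotes rescaling, as in $q_a(x)=q(x/a)/a$. With $\mathcal N_{\xi,v}$ the $N(\xi,v)$ law, define the signed measure of total mass one
$$Q_{\xi,v}=q_a*\mathcal N_{\xi,v}+\frac{1-p}p\,(\psi_a*\mathcal N_{\xi,v}-\psi_a).$$

We check that it is nonnegative for small $\xi$ and $v$. By scaling, take $a=1$ and $|\xi|,v\le1$. For standard normal $Z$,
$$(\psi*\mathcal N_{\xi,v}-\psi)(x)=\int_0^1E\Big[\Big(-\xi\psi'+\frac v2\psi''\Big)(x-t\xi-\sqrt{tv}\,Z)\Big]dt.$$
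The ratio $(1+x^2)/(1+(x-y)^2)$ lies between $1/\{2(1+y^2)\}$ and $2(1+y^2)$. Hence the display is at most $C(|\xi|+v)/(1+x^2)$ in absolute value, while $(q*\mathcal N_{\xi,v})(x)\ge c/(1+x^2)$. So, for an absolute constant $c_1\in(0,1)$, $Q_{\xi,v}$ is a probability measure whenever
$$|\xi|\le c_1pa,\qquad0\le v\le c_1pa^2.\tag{C.2}$$

Let $\mathsf d_0$ be the point mass at zero. Define $\Pi_{\xi,v}=(1-p)\mathsf d_0+pQ_{\xi,v}$ and $\mathcal R=(1-p)(\mathsf d_0-\psi_a)$. Then
$$\Pi_{\xi,v}-\mathcal R=\{pq_a+(1-p)\psi_a\}*\mathcal N_{\xi,v}.$$
Write $Qf$ for $\int f\,dQ$. For smooth bounded $f$ with bounded derivatives, it follows that
$$p\,\partial_\xi Q_{\xi,v}f=(\Pi_{\xi,v}-\mathcal R)f',\qquad p\,\partial_vQ_{\xi,v}f=\tfrac12(\Pi_{\xi,v}-\mathcal R)f''.\tag{C.3}$$

The measure $\mathcal R$ has bounded total variation and is negligible on smoothed functions. Specifically, if $f=\tilde f*\phi_\omega$, then
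$$|\mathcal Rf|\le\|\tilde f\|_\infty\,\|\phi-\psi_{a/\omega}*\phi\|_1\le C\|\tilde f\|_\infty N^{-10}.\tag{C.4}$$
For the last inequality, let $g=\phi-\psi_{a/\omega}*\phi$. Its Fourier transform $\hat g$ vanishes on $[-\omega/a,\omega/a]$, and $|\hat g(x)|+|\hat g'(x)|\le C(1+|x|)e^{-x^2/2}$. By Cauchy–Schwarz and Plancherel,
$$\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)\le Ce^{-\omega^2/(4a^2)}=CN^{-10}.$$

*Step 2: the law of the vector.* Let $\lambda^2=(c_1pa)^2/(80L)$. Choose a smooth function $\chi$ with bounded derivatives such that $|\chi|\le c_1pa$, $0\le\chi'\le1$, and $\chi(x)=x$ for $|x|\le c_1pa/2$. For $t\in[0,1]$, generate $\theta_t$ as follows.

1. Include each $j\le N$ in a set $S$ independently with probability $p$. If $|S|>s$, set $\theta_t=0$ and stop.
2. Draw $\xi_S\sim N(0,\ \lambda^2I+t\tau G^\circ_{SS})$.
3. Draw the coordinates $j\in S$ independently from $Q_j:=Q_{\chi(\xi_j),\,t\tau G_{jj}}$, and set the others to zero.

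For small enough $c$, (C.1) ensures (C.2) and $\tau\|G^\circ\|_{[s]}\le\lambda^2/2$. All the draws are therefore well defined. The full matrix $\lambda^2I+t\tau G^\circ$ may be indefinite. Nevertheless, the laws of $\xi_S$ for $|S|\le s$ are consistent under marginalization.

By the normal tail bound and the Chernoff bound,
$$P(\chi'(\xi_j)\ne1)\le2N^{-10},\qquad P(|S|\ge s-1)\le e^{-s/24}\le N^{-10}.\tag{C.5}$$

*Step 3: interpolation.* Fix a measurable $\varphi$ with $|\varphi|\le1$. Define
$$F_t(\theta)=E\varphi\big(X\theta+\sqrt{1+(1-t)\tau}\,\epsilon\big),\qquad\Psi(t)=E[\mathbf 1(|S|\le s)F_t(\theta_t)].$$
The function $F_t$ has bounded derivatives of every order, which justifies the differentiations below. The heat equation and $XGX'=I$ give
$$\partial_tF_t=-\frac\tau2\sum_{j,l}G_{jl}\,\partial_j\partial_lF_t.\tag{C.6}$$

Splitting the noise into two independent parts shows that $\partial_j\partial_lF_t(\theta)=E\,g(X\theta+\epsilon/\sqrt2)$ for some function $g$ with $|g|\le C\|X_j\|\|X_l\|\le Cn$. Moreover, $I/2-\omega^2X_jX_j'$ is positive semidefinite. So, as a function of the $j$th coordinate alone, $\partial_j\partial_lF_t$ has the form $\tilde f*\phi_\omega$ with $\|\tilde f\|_\infty\le Cn$. The same holds for the $l$th coordinate.

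The quantity $\Psi(t)$ depends on $t$ through $F_t$, through the variances $t\tau G_{jj}$, and through the covariance of $\xi_S$. For the last of these we use Gaussian integration by parts:
$$\frac d{dt}Ef(\xi_S)=\frac\tau2\sum_{j\ne l\in S}G_{jl}\,E\,\partial_j\partial_lf(\xi_S).$$

For a pair $(j,l)$, let $\mathcal I=\{j,l\}$, which is a singleton if $j=l$, and let $S'=S\setminus\mathcal I$. The derivative of the law of $\theta_t$ associated with $G_{jl}$ appears only when $\mathcal I\subset S$. Given $S'$, this event has probability $p^{|\mathcal I|}$, which supplies the factors $p$ in (C.3). Combining (C.3) and (C.6), we obtain
$$\Psi'(t)=\frac\tau2\sum_{j,l}G_{jl}\Big\{D_{jl}-E\big[\mathbf 1(|S|\le s)\,\partial_j\partial_lF_t(\theta_t)\big]\Big\},$$
where
$$D_{jl}=E\Big[\mathbf 1(|S'|\le s-|\mathcal I|)\;w_{jl}\;\Big(\bigotimes_{i\in\mathcal I}(\Pi_i-\mathcal R)\otimes\bigotimes_{i\in S'}Q_i\Big)\partial_j\partial_lF_t\Big].$$
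Here $\xi$ is drawn on $S'\cup\mathcal I$, the coordinates outside this set are zero, and $\Pi_i=(1-p)\mathsf d_0+pQ_i$. The weights are $w_{jj}=1$ and $w_{jl}=\chi'(\xi_j)\chi'(\xi_l)$ for $j\ne l$.

By (C.4) and (C.5), deleting $\mathcal R$ and replacing $w_{jl}$ by one changes $D_{jl}$ by at most $CnN^{-10}$. By the consistency of the laws of $\xi_S$, what remains is exactly
$$E\big[\mathbf 1(|S'|\le s-|\mathcal I|)\,\partial_j\partial_lF_t(\theta_t)\big].$$
This indicator and $\mathbf 1(|S|\le s)$ both equal one when $|S|\le s-2$. By (C.5), each term in braces is therefore at most $CnN^{-10}$ in absolute value.

Since $\tau|G_{jl}|\le1$ by (C.1), we conclude that $|\Psi'(t)|\le CN^{-7}$. Finally, $|\Psi(t)-EF_t(\theta_t)|\le N^{-10}$. Hence $|EF_0(\theta_0)-EF_1(\theta_1)|\le CN^{-7}$ for every $\varphi$. ∎

We next construct the matrix $G$.

**Lemma C.2.** *Let $X$ be $n\times N$ with i.i.d. standard normal entries, where $N\ge(1+\zeta)n$ and $sL=o(n)$. Then w.p.a.1 there is a positive definite $G$ such that*
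$$XGX'=I,\qquad\max_jG_{jj}\le C/N,\qquad\|G^\circ\|_{[s]}\le Cn\sqrt{sL}/N^{5/2}.$$

*Proof.* Let $\ell_1,\dots,\ell_n$ be the nonzero eigenvalues of $X'X$. Let $G$ have the same eigenvectors, with eigenvalues $1/\ell_i$ on the row space of $X$ and $1/N$ on its null space. Then $XGX'=I$.

By Lemma E.1(b), w.p.a.1 we have $\ell_i\ge cN$ and $|\ell_i-N|\le C\sqrt{nN}$ for all $i$. Hence $\|G\|\le C/N$. Also, $D=G-I/N$ has rank at most $n$ and $\|D\|\le C\sqrt n/N^{3/2}$.

Put $\bar D=D-(\operatorname{tr}D/N)I$. This matrix has trace zero, $\|\bar D\|_F\le\sqrt n\|D\|$ and $\|\bar D\|\le2\|D\|$. Given its eigenvalues, its law is rotation invariant. For a fixed unit vector $v$, $v'\bar Dv$ is therefore distributed as $\epsilon'\bar D\epsilon/\|\epsilon\|^2$.

By Lemma E.1(a), for $1\le t\le cn$ this is at most $C\|D\|\sqrt{nt}/N$ in absolute value, with probability at least $1-4e^{-t}$. Lemma E.1(c) with $t=2s\log(9N)$ gives $\|\bar D\|_{[s]}\le Cn\sqrt{sL}/N^{5/2}$ w.p.a.1. Since $G^\circ$ is the off-diagonal part of $\bar D$, we have $\|G^\circ\|_{[s]}\le2\|\bar D\|_{[s]}$. ∎

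We now prove the theorem by the two-point method. If two distributions have private effects $2d$ apart and $\mathrm{TV}\le1/2$, then under one of them any estimator errs by at least $d$ with probability at least $1/4$. We use the submodel of Section B with $\theta^-=0$ and $\sigma_-=1$. By (B.1), $\sigma_+^2=1+\tau$ corresponds to $\delta=\tau/(2+\tau)$.

*Part (i).* With no links, the laws with $\sigma_+^2=1$ and $\sigma_+^2=1+c/\sqrt{NT}$ have Kullback–Leibler divergence at most $Cc^2$. By Pinsker's inequality with small $c$, $(NT)^{-1/2}$ is a lower rate.

For the rate $1/T$ we use the soft-covering idea of Wyner (1975). Let $a^2=c/T$. Under $P$, set $\sigma_+=1$ and $\theta_{ir}^+=a\iota_{J_i}$ in both regimes, with $J_i$ i.i.d. uniform on $\{1,\dots,N\}$. Under $P'$, set $\sigma_+^2=1+a^2$ and $\theta^+=0$.

Under $P$, the stacked vector $W_i^+\in\mathbb R^T$ has conditional density $N^{-1}\sum_j\phi(w-aX_j)$, where the columns $X_j\in\mathbb R^T$ are i.i.d. The mean of this density over the covariates is the density $\bar\phi$ of $W_i^+$ under $P'$. The expected $\chi^2$ divergence for one unit is therefore
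$$\frac1N\Big\{\int\frac{E\,\phi(w-aX_1)^2}{\bar\phi(w)}\,dw-1\Big\}=\frac{(1+a^2)^T-1}N.$$
The Kullback–Leibler divergence of $P$ from $P'$ is thus at most $e^c-1$. Taking $c$ small shows that $1/T$ is a lower rate.

*Part (ii).* If $s<240L$, the stated rate is $O(1/T)$ and part (i) applies. Otherwise let
$$\tau=c\min\Big\{\frac s{TL},\ \frac{s^{3/2}\sqrt N}{T^2L^{5/2}}\Big\}.$$
Since $L=o(T)$, the column bound of Lemma C.1 holds w.p.a.1 in both regimes. By Lemma C.2, so does (C.1) when $c$ is small.

On this event, let $P$ have $\sigma_+^2=1+\tau$, with the $\theta^+_{ir}$ drawn independently from the law of $\theta_0$ for $X_r$. Let $P'$ have $\sigma_+^2=1$ and use the law of $\theta_1$. Off this event, set the coefficients to zero. Both distributions belong to $\mathcal P(s)$, and
$$\mathrm{TV}(P,P')\le2N\cdot CN^{-7}+o(1)\to0 .$$
Their private effects differ by $\tau/(2+\tau)$, which is at least a constant multiple of the stated rate.

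*Part (iii).* In the longer regime, let $M$ project off the intercept and all $N$ covariates. Its rank is $\bar T-N-1\ge cT$. The least squares error is $\sum_ie_i'Mu_i/\sum_ie_i'Me_i$, which is $O_p((NT)^{-1/2})$ by the moment calculations in Section A. ∎

## D Proof of Proposition 5.1

Let $Y_t^r$ be the conditional mean of $Y_t$ under the coefficients of regime $r$. The prediction error for $z_{it}$ is $(x_t-\bar x)'(\hat\nu_i-\nu_i)+\bar e_i$, where bars denote averages over the $m$ fitting periods. The error for $y_{it}$ has the same form.

We have $\max_t\|x_t-\bar x\|_\infty^2=O_p(\log NT)$. The estimation errors are $4s$-sparse, and (A.2) holds with $\rho\asymp sL/T$. Hence
$$\max_t\|\hat Y_t^r-Y_t^r\|^2=O_p\big(Ns^2L\log(NT)/T\big)=o_p(N).$$
Since $\gamma=\gamma^*-\delta\nu$, the break condition implies that $d_t=\hat Y_t^B-\hat Y_t^A$ satisfies $\min_t\|d_t\|\ge c\sqrt N$ w.p.a.1.

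For $m<t\le b$, the error $Y_t-Y_t^B$ is sub-Gaussian and independent of $d_t$. Therefore
$$\max_t\frac{|d_t'(Y_t-Y_t^B)|}{\|d_t\|}=O_p(\sqrt{\log T})=o_p(\sqrt N).$$
It follows that w.p.a.1, for all such $t$,
$$\|Y_t-\hat Y_t^A\|^2-\|Y_t-\hat Y_t^B\|^2=\|d_t\|^2+2d_t'(Y_t-\hat Y_t^B)>0.$$
The case $b<t\le T-m$ is symmetric. ∎

## E Useful lemmas

The following facts are standard. Part (b) is from Davidson and Szarek (2001, Theorem II.13). The others follow from the Hanson–Wright inequality, the net argument and the sub-Gaussian bounds in Vershynin (2018, Chapters 2, 4 and 6).

**Lemma E.1.**

*(a) For symmetric $D$ and $t>0$,*
$$P\big(|\epsilon'D\epsilon-\operatorname{tr}D|>C(\|D\|_F\sqrt t+\|D\|t)\big)\le2e^{-t}.$$

*(b) For an $n\times N$ standard normal matrix $\Xi$, with probability at least $1-2e^{-t^2/2}$, the square roots of all eigenvalues of $\Xi\Xi'$ lie within $\sqrt n+t$ of $\sqrt N$.*

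*(c) There is a set of at most $(9N)^k$ unit $k$-sparse vectors $v$ such that $\|D\|_{[k]}\le2\max_v|v'Dv|$ for every symmetric $N\times N$ matrix $D$.*

*(d) Suppose that $Ee^{v'w}\le e^{C\|v\|^2}$ for all $v$. Then $E\|Dw\|^4\le C'\|D\|_F^4$ for every matrix $D$. For orthogonal projections $P_1,\dots,P_J$ of rank at most $k$, $E\max_j\|P_jw\|^2\le C'(k+\log J)$.*

Let $X$ have $n$ i.i.d. $N(0,\Sigma)$ rows, with $\Sigma$ as in Assumption 1(i), and let $kL=o(n)$. Applying (a) and (c) to $X'X/n-\Sigma$ shows that, w.p.a.1,
$$\frac{\|v\|^2}{2K}\le\frac{\|Xv\|^2}n\le2K\|v\|^2\quad\text{for all $k$-sparse }v.\tag{E.1}$$
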